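\documentclass{article}
\usepackage{times,microtype,fullpage}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ke}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\IR}{\mathrm{IR}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tTheta}{\widetilde{\Theta}}
\newcommand{\tOmega}{\widetilde{\Omega}}
\newcommand{\norm}[1]{\lVert #1\rVert}
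\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\test}{\mathsf{test}}
\newcommand{\meas}{\mathsf{meas}}

\title{Near-Optimal Regret in Adversarial Kernel Bandits\\ When Only the Cumulative Loss Is Smooth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study adversarial kernel bandits with no smoothness assumption on the individual losses. The losses are arbitrary bounded functions fixed in advance. We ask only that each cumulative loss lie within uniform distance $D$ of a function of RKHS norm at most $BT$, where $T$ is the horizon. Our algorithm knows neither $B$ nor $D$, and with high probability its regret is $\tO\big(\sqrt{d_T}\,((1+B)\sqrt T+D)\big)$, where $d_T$ is the effective dimension of the kernel. Up to logarithmic factors, this bound contains the optimal rates of both the stochastic and the adversarial problem. Earlier guarantees for misspecified adversarial bandits pay for the sum of the per-round errors, which can be of order $T$ even when $D$ is constant. For the Mat\'ern$(\nu,d)$ kernel we show that the minimax regret is $\tTheta(T^{(\nu+d)/(2\nu+d)}+D)$. We also prove two negative results. The exponential-weights algorithm that is optimal for $D=0$ can have linear regret when $D=O(\sqrt T)$. If only the final cumulative loss is smooth, the minimax regret is $\tTheta(T^{(d+2)/(d+4)})$ even for the squared exponential kernel.
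\end{abstract}

\section{Introduction}

A kernel bandit algorithm minimizes a loss over a large action set while seeing one function value per round. It avoids trying every action by assuming that the loss has small norm in a reproducing kernel Hilbert space (RKHS). This assumption comes in two standard forms. In the stochastic problem \citep{srinivas2010,valko2013}, only the mean loss has to be smooth, but the deviations from it must be random noise. In the adversarial problem \citep{chatterji2019,takemori2021}, nothing is random, but the loss of every single round has to be smooth. \citet{zhang2026} and \citet{iwazaki2026} recently showed that the stochastic rate $\tO(\sqrt{d_TT})$ is attainable in the adversarial problem as well. As \citet{zhang2026} point out, neither problem contains the other.

Per-round smoothness is a strong requirement. A buyer either accepts or rejects a price, and a validation example is either classified correctly or not. In such problems every realized loss is a discontinuous function of the action. What is smooth, at least approximately, is the aggregate: the demand curve, or the validation error. The stochastic model captures this, but it excludes drift and deterministic patterns such as seasonality. The adversarial model allows these, but it has to treat roughness as misspecification. The known bounds then grow with the sum over rounds of the distance to the RKHS, which is of order $T$ in both examples.

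Regret is measured against the minimizer of the cumulative loss, so it is natural to place the assumption there. This leads to the following question:
\begin{quote}
\centering
\emph{Is the optimal kernel bandit rate attainable against an adversary\\ when only the cumulative losses are smooth?}
\end{quote}

\paragraph{Contributions.} We show that it is, for every kernel. Let $\ell_1,\dots,\ell_T$ be arbitrary functions with values in $[-1,1]$, and let $L_t=\ell_1+\dots+\ell_t$. Suppose that each $L_t$ is within uniform distance $D$ of a function of RKHS norm at most $BT$. Our algorithm has regret
\[
\tO\Big(\sqrt{d_T}\,\big((1+B)\sqrt T+D\big)\Big)
\]
with high probability, on every time interval simultaneously, and without knowing $B$ or $D$ (Corollary~\ref{cor:kernel}). Errors may therefore cancel over time before they are charged. Any roughness whose partial sums are $\tO(\sqrt T)$ is free, whether or not it is random and however it is correlated with the drift of the smooth part.

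For the Mat\'ern$(\nu,d)$ kernel we remove the factor $\sqrt{d_T}$ in front of $D$ and obtain $\tO(T^{(\nu+d)/(2\nu+d)}+D)$. For the squared exponential (SE) kernel we obtain $\tO(\sqrt T+D)$. Both rates are minimax optimal up to logarithmic factors, while for general kernels the factor $\sqrt{d_T}$ is necessary (Theorem~\ref{thm:lower}). The method also covers every symmetric convex class of bounded eluder dimension (Corollary~\ref{cor:eluder}).

Two negative results complete the picture. The algorithm of \citet{zhang2026} has linear regret on an instance with three actions and $D=O(\sqrt T)$ (Proposition~\ref{prop:exp2}). Also, the assumption cannot be restricted to the final sum $L_T$: in that case smoothness beyond $\nu=2$ is of no help to any algorithm (Theorem~\ref{thm:final}).

Our upper bounds need the adversary to be oblivious, as it is in \citet{zhang2026}. Their logarithmic factors, including the power of the logarithm of the number of actions, are larger than in that paper.

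\section{Related Works}

\paragraph{Stochastic and adversarial kernel bandits.} The rate $\tO(\sqrt{d_TT})$ for the stochastic problem goes back to \citet{valko2013}, and \citet{ma2026} prove a matching lower bound for general kernels. The adversarial problem was introduced by \citet{chatterji2019} for rank-one losses and extended by \citet{takemori2021}. \citet{zhang2026} and \citet{iwazaki2026} obtain the optimal rate by exponential weights with a ridge estimator and a bias correction. Both assume a known bound on the RKHS norm of every loss.

\paragraph{Misspecification and corruption.} For a fixed mean loss at uniform distance $\eps$ from a $d$-dimensional linear class, the price of misspecification is of order $\eps\sqrt d\,T$ in the worst case \citep{lattimore2020}. Kernel versions appear in \citet{bogunovic2021} and \citet{camilleri2021}, and \citet{maran2026} reduce the amplification factor for certain kernels. For adversarial linear losses with perturbations $c_t$, \citet{liu2024} obtain regret $\tO(d\sqrt T+\sqrt d\,C)$ with $C=\sum_t\norm{c_t}_\infty$; see also \citet{cheng2026}. \citet{di2026} obtain $\tO(\sqrt{dT\log|\X|}+dC)$ on an action set $\X$, with corruptions that are adaptive and charged only at the played actions. That model is incomparable with ours.

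All of these bounds add up magnitudes of errors. Our parameter satisfies $D\le\max_t\norm{c_1+\dots+c_t}_\infty\le C$. To our knowledge, a bound of order $\sqrt T+D$ was not known even for linear losses in fixed dimension.

\paragraph{Structure on average.} \citet{garber2020} study full-information online learning in which only the total loss is convex and the losses arrive in random order. \citet{abeles2025} treat linear bandits with a fixed parameter and mixing noise. Both works rely on a probabilistic model of the sequence, whereas our condition is deterministic.

\paragraph{Techniques.} The idea of improving a learner in stages, using a small random pool of actions and interval regret, comes from work on memory-bounded experts \citep{pengzhang2023,pengrubinstein2023}. Doubling the weights of the points that a random sample fails to explain is due to \citet{clarkson1995}. Our sampling lemma resembles the inference-dimension argument of \citet{kane2017}. We also use dyadic intervals \citep{daniely2015}, fixed share with implicit exploration \citep{herbster1998,neu2015}, and local polynomials \citep{liu2021}. The new part is a procedure that combines these tools so that the kernel is only ever applied to sums of losses over intervals.

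\section{Problem Setup}

\paragraph{Kernels and RKHS.} Let $\X$ be a finite set of $N$ actions. Continuous domains are handled by a grid in Corollary~\ref{cor:matern}. Let $\ke$ be a positive semidefinite kernel on $\X$ with RKHS $\Hk$ and feature map $\Phi$. For a distribution $\mu$ on $\X$, put $\Sigma(\mu)=\E_{x\sim\mu}[\Phi(x)\Phi(x)^\top]$. As in \citet{zhang2026}, the effective dimension is
\[
d_*(\lambda)=\max_\mu\operatorname{Tr}\big((\Sigma(\mu)+\lambda I)^{-1}\Sigma(\mu)\big),\qquad\text{and we write}\quad d_T=\max\{1,d_*(1/T)\}.
\]
They show that $d_*(1/T)\le4\gamma_T$, where $\gamma_T$ is the maximum information gain at unit noise level.

\paragraph{Learning protocol.} An oblivious adversary fixes functions $\ell_1,\dots,\ell_T:\X\to\R$. In round $t$ the learner plays $x_t$ and sees $\ell_t(x_t)$. For an interval $I\subseteq[T]$ let $L_I=\sum_{t\in I}\ell_t$, and let $L_t=L_{[1,t]}$. The regret on $I$ is
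\[
\Reg_I=\sum_{t\in I}\ell_t(x_t)-\inf_{x\in\X}L_I(x),
\]
and $\Reg_T=\Reg_{[1,T]}$. The notation $\tO$ hides fixed powers of $\log(NT/\delta)$, where $\delta\in(0,1)$ is the failure probability.

\begin{assumption}[Bounded Kernel and Losses]\label{ass:bounded}
For all $x\in\X$ and $t\in[T]$, we have $\ke(x,x)\le1$ and $|\ell_t(x)|\le1$.
\end{assumption}

This assumption is in force throughout. Smoothness enters only through the following definition.

\begin{definition}[Regular Sequence]
A loss sequence is \emph{$(B,D)$-regular} if for every $t\in[T]$ there is $F_t\in\Hk$ with $\norm{F_t}_\Hk\le BT$ and $\norm{L_t-F_t}_\infty\le D$.
\end{definition}

\begin{remark}
Let $\ell_t=f_t+c_t$ with $\norm{f_t}_\Hk\le B$.
\begin{itemize}[nosep]
\item If $c_t=0$, we have the usual adversarial problem, and $D=0$.
\item If the $c_t$ are independent, bounded, mean-zero random functions, then $D=O(\sqrt{T\log(NT/\delta)})$ with probability $1-\delta$ by Hoeffding's inequality. This includes the stochastic problem with bounded noise.
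\item If the $c_t$ are bounded and periodic with period $P$, and sum to zero over a period, then $D=O(P)$.
\end{itemize}
In the last two cases $\sum_t\norm{c_t}_\infty$ is typically of order $T$.
\end{remark}

\section{Boosting with Random Panels}

We first explain why exponential weights does not benefit from cancellation. We then give the algorithm and its guarantees.

\subsection{Exponential Weights and the Cancellation Obstacle}

Write $\ell_t=f_t+c_t$ as above. The algorithm of \citet{zhang2026} samples $x_t\sim p_t$ and estimates $f_t$ by ridge regression. The perturbations add
\[
\sum_t\Phi(x)^\top(\Sigma(p_t)+\lambda I)^{-1}\,\E_{y\sim p_t}[\Phi(y)c_t(y)]
\]
to the mean of its estimate of the total loss of $x$. If $p_t$ were constant, only $\sum_tc_t$ would matter. But the adversary can steer $p_t$ through $f_t$. It can therefore introduce a perturbation under one distribution and cancel it under another. Each such cycle leaves a bias, and these biases accumulate.

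\begin{proposition}\label{prop:exp2}
Let $\X=\{-1,0,1\}$ and $\ke(x,y)=(1+xy)/2$. For all large $T$ there is a $(\sqrt2,O(\sqrt T))$-regular sequence on which the algorithm of \citet{zhang2026} has $\E\Reg_T=\Omega(T)$. Here the algorithm is run with $B=\sqrt2$ and its prescribed tuning: ridge parameter $1/T$, and learning rate and mixing coefficient of order $T^{-1/2}$.
\end{proposition}

The proof is in Appendix~\ref{app:exp2}. An obvious repair is to freeze $p_t$ on blocks of length $\tau$. Ignoring the dimension, this trades a cost $\sqrt{T\tau}$ against a bias $DT/\tau$ and leads to $T^{2/3}D^{1/3}$, which is $T^{5/6}$ when $D=\sqrt T$. The difficulty is that low regret calls for a distribution that moves in every round, while cancellation calls for regression coefficients that stay fixed.

We separate these two tasks. The fast movement is done by an ordinary bandit algorithm on a few sampled actions, and it needs no model. The kernel only decides where to sample. For this purpose it uses coefficients that are constant over an interval and are chosen at the end of that interval.

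\subsection{Our Algorithm}\label{sec:alg}

\paragraph{Stencils.} The algorithm sees the kernel only through rules that predict the value at one action from the values at others.

\begin{definition}[Scheme]
A \emph{scheme} $\A$ assigns to each $x\in\X$ a nonempty set $\A_x$ of vectors $a\in\R^\X$ with $\norm a_2\le1$, called \emph{stencils}. A set $Y\subseteq\X$ \emph{covers} $x$ if some $a\in\A_x$ is supported in $Y$. The \emph{dimension} of $\A$ is the largest length of a sequence of actions in which no term is covered by its predecessors. The \emph{residual} of a function $g:\X\to\R$ is the seminorm
\[
\norm g_\A=\max_{x\in\X}\,\sup_{a\in\A_x}\Big|g(x)-\sum_{y}a(y)g(y)\Big|.
\]
\end{definition}

Fix a scheme of dimension at most $n$, where $n\ge1$ is an integer. By appending zero losses we may assume that $T=2^h$ with $h\ge1$. Set
\[
\Lambda=\lceil10\log(2NT/\delta)\rceil,\quad M=30\Lambda^2,\quad m=22n\Lambda^2,\quad S=1+(h+1)m,\quad \eps_{\min}=30\sqrt{M\Lambda ST}.
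\]

\paragraph{Stages.} A \emph{policy} $\pi$ is a sequence of distributions $\pi_t$ on $\X$, each computed before round $t$. The \emph{gain} of an action over $\pi$, and the \emph{interval regret} of $\pi$, are
\[
G_I(x)=\sum_{t\in I}\big(\inner{\pi_t}{\ell_t}-\ell_t(x)\big),\qquad \IR(\pi)=\max_{I,x}G_I(x).
\]
Let $E_k=2T(1-1/M)^{k-1}$ and $\eps_k=E_k/M$, so that $E_{k+1}=E_k-\eps_k$. Let $K$ be the number of indices $k\ge1$ with $\eps_k\ge\eps_{\min}$. The uniform policy $\pi^0$ satisfies $\IR(\pi^0)\le E_1$. Stage $k\in[K]$ turns $\pi^{k-1}$ into a policy $\pi^k$, with the aim of lowering the interval regret from $E_k$ to $E_{k+1}$. All stages run in parallel.

We now describe one stage and omit its index. Thus $E=E_k$ and $\eps=\eps_k$, and gains are measured over $\pi=\pi^{k-1}$.

\paragraph{Panels.} The dyadic intervals of scale $j\in\{0,\dots,h\}$ are the consecutive blocks of length $2^j$ that partition $[T]$. At any time, each action has a weight and is a \emph{member} of one dyadic interval. Initially every action has weight $1$ and joins $[T]$. An action that leaves its interval at the end of round $t$ joins the longest dyadic interval that starts at $t+1$.

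When a dyadic interval $J$ starts, let $\mu_J$ be the distribution on its members that is proportional to their weights. If $J$ has no members, let $\mu_J$ be uniform on $\X$. The stage draws a \emph{panel} $y_{J,1},\dots,y_{J,m}$ independently from $\mu_J$. All indices $1,\dots,m$ are initially \emph{alive}.

\paragraph{Probes.} For each scale $j$, the stage has two jobs, $(\test,j)$ and $(\meas,j)$. Each is selected in a given round with probability $(m+1)\rho_j$, where
\[
\rho_j=100\Lambda(2^j+\eps)/\eps^2 .
\]
Let $J$ be the current interval of scale $j$. Either job draws an index $i_t$ uniformly from $\{0,\dots,m\}$. It plays $y_{J,i_t}$ if $i_t\ge1$ and $i_t$ is alive, and otherwise it plays a sample from $\pi_t$. For $b\in\{\test,\meas\}$, an interval $I\subseteq J$ and $i\ge1$, put
\[
\widehat L^{b}_I(i)=\frac1{\rho_j}\sum_{t\in I}\one\{\text{round $t$ has job }(b,j)\text{ and }i_t=i\}\,\ell_t(y_{J,i}).
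\]
Define $\widehat L^b_I(0)$ in the same way, with $\ell_t(x_t)$ in place of $\ell_t(y_{J,i})$. The learner knows $\widehat L^b_I(i)$ if $i=0$ or if $i$ is alive throughout $I$.

Probing stops for panel actions that become expensive. At the end of round $t$, an alive index $i$ is \emph{dropped} if
\begin{equation}\label{eq:drop}
\widehat L^{\test}_I(0)-\widehat L^{\test}_I(i)<-2E-5\eps\qquad\text{for some }I=[u,t]\subseteq J.
\end{equation}
Let $Y_{J,t}$ be the set of panel actions with an index that is alive during round $t$, that is, not dropped at the end of an earlier round.

\paragraph{Inspection.} Suppose that $Y_{J,t}$ covers $x$. Choose a stencil for $x$ supported in $Y_{J,t}$, and attach each of its coefficients to one alive index that holds the corresponding action. This gives a vector $a\in\R^m$ with $\norm a_2\le1$. The choice is made by a fixed rule that depends only on $x$, the panel and the alive indices. For $I=[u,t]\subseteq J$, set
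\begin{equation}\label{eq:Ghat}
\widehat G_I(x)=\widehat L^{\test}_I(0)-\sum_{i=1}^ma_i\widehat L^{\meas}_I(i).
\end{equation}
At the end of round $t$, each member $x$ of $J$ is subject to the first of the following rules that applies. If none applies, $x$ stays.
\begin{enumerate}[nosep]
\item \emph{Flag.} If $Y_{J,t}$ does not cover $x$, or if $\widehat G_{[u,t]}(x)>6\eps$ for some $u$, then $x$ leaves and its weight is doubled.
\item \emph{Reset.} If $\widehat G_{[u,t]}(x)<-2E-2\eps$ for some $u$, then $x$ leaves and its weight is set to $1$.
\item \emph{Pass.} If $t$ is the last round of $J$, then $x$ leaves and keeps its weight.
\end{enumerate}

Time is divided into \emph{epochs}. An \emph{alarm} occurs at the end of round $t$ if, for some $J$ that started in the current epoch, the actions flagged in $J$ so far have $\mu_J$-mass greater than $1/(4\Lambda)$. The epoch then ends. Every action leaves its interval, and all weights are set to $1$. Existing panels and their probes are not affected.

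\paragraph{Master.} The stage runs a bandit algorithm on $S$ \emph{slots}. Slot $0$ follows $\pi$. Slot $(j,i)$ plays $y_{J,i}$, where $J$ is the current interval of scale $j$, whether or not $i$ has been dropped. The master keeps a distribution $P_t$ on slots, with $P_1$ uniform. The output $\pi^k_t$ of the stage is the mixture of the slots under $P_t$.

The master's job is selected with probability $q=100\Lambda ST/\eps^2$. It draws a slot $s_t\sim P_t$ and plays according to that slot. With $\eta=12\Lambda/\eps$, the update in every round is
\begin{equation}\label{eq:master}
\widehat z_t(s)=\frac{\one\{\text{master job},\ s_t=s\}}{qP_t(s)+\eta}\cdot\frac{1+\ell_t(x_t)}2,\qquad
P_{t+1}(s)=\Big(1-\frac1T\Big)\frac{P_t(s)e^{-\eta\widehat z_t(s)}}{\sum_{s'}P_t(s')e^{-\eta\widehat z_t(s')}}+\frac1{ST}.
\end{equation}

\paragraph{Overall algorithm.} Algorithm~\ref{alg:main} combines the stages. We check that the job probabilities sum to at most one. Since $\eps_k\le T$ and $2(m+1)(h+1)\le4S$, the jobs of stage $k$ have total probability $Q_k\le9q_k$. Summing geometric series gives
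\begin{equation}\label{eq:rates}
\sum_{k=1}^KQ_k\le\frac{900M\Lambda ST}{\eps_{\min}^2}=1,\qquad \sum_{k=1}^Kq_kE_k\le\frac{100M^2\Lambda ST}{\eps_{\min}}=\frac{M\eps_{\min}}9.
\end{equation}

\begin{algorithm}[t]
\caption{Boosting with Random Panels}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Scheme $\A$ of dimension at most $n$, horizon $T$, confidence $\delta$. Each stage has its own independent source of randomness.
\FOR{$t=1,\dots,T$}
\STATE For $k=1,\dots,K$, draw the panels of stage $k$ for the dyadic intervals that start at $t$, and form $\pi^k_t$.
\STATE Independently of the past, select at most one job of one stage, with the probabilities given above.
\STATE If a job was selected, execute it and give the feedback to its stage only. Otherwise play $x_t\sim\pi^K_t$.
\STATE In every stage, inspect all actions, check for an alarm, drop indices by \eqref{eq:drop}, and update the master by \eqref{eq:master}.
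\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}[Computational Cost]
For the kernel schemes used below, finding a stencil is a convex feasibility problem that involves only kernel evaluations. Each round needs at most $NK$ such problems, and the remaining work is polynomial in $N$, $T$ and $\log(1/\delta)$. We have not tried to optimize the running time or the constants.
\end{remark}

\subsection{Regret Guarantees}

\begin{theorem}\label{thm:main}
There is a universal constant $C$ with the following property. For every scheme $\A$ of dimension at most $n$ and every loss sequence with values in $[-1,1]$, Algorithm~\ref{alg:main} satisfies, with probability at least $1-\delta$,
\[
\max_{I}\Reg_I\;\le\;C\Big(\Lambda^5\sqrt{nT}+\Lambda^2\max_{t\in[T]}\norm{L_t}_\A\Big).
\]
\end{theorem}

The corollaries below follow by choosing the scheme, and they are proved in Appendix~\ref{app:cor}. Taking $\delta=1/T$ gives the same bounds in expectation.

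\begin{corollary}[Every Kernel]\label{cor:kernel}
For every kernel there is a scheme, depending only on $\ke$ and $T$, such that for all $B,D\ge0$ and every $(B,D)$-regular sequence, with probability at least $1-\delta$,
\[
\max_I\Reg_I=\tO\Big(\sqrt{d_T}\,\big((1+B)\sqrt T+D\big)\Big).
\]
\end{corollary}

\paragraph{Specific kernels.} On $[0,1]^d$ we treat $d$, $\nu$ and the length scale as constants, and we normalize $\ke(x,x)=1$.

\begin{corollary}[Mat\'ern and SE Kernels]\label{cor:matern}
Let $\X=[0,1]^d$. There are algorithms, independent of $B$ and $D$, that on every $(B,D)$-regular sequence satisfy with probability at least $1-\delta$
\[
\Reg_T=\tO\big((1+B)T^{\frac{\nu+d}{2\nu+d}}+D\big)\quad\text{(Mat\'ern)},\qquad
\Reg_T=\tO\big((1+B)\sqrt T+D\big)\quad\text{(SE)}.
\]
The first bound also holds if the Mat\'ern RKHS norm is replaced by the H\"older norm of order $\nu$.
\end{corollary}

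As an example, consider posted prices. Here $\ell_t(x)=-x\one\{x\le v_t\}$ for valuations $v_t\in[0,1]$, and the minimax regret over arbitrary valuations is $\tTheta(T^{2/3})$ \citep{kleinberg2003}. Suppose that each empirical demand curve $x\mapsto|\{s\le t:v_s\ge x\}|$ is within $D$ of a function of H\"older norm $O(T)$. Then Corollary~\ref{cor:matern} gives regret $\tO(T^{(\nu+1)/(2\nu+1)}+D)$. The first term is the rate known for i.i.d.\ demand \citep{wang2021}. For $\nu\le2$, a bandit algorithm on a fixed grid already achieves this bound, so the improvement concerns $\nu>2$.

\paragraph{Beyond kernels.} Let $\dim_E(\F,\alpha)$ denote the eluder dimension of a class $\F$ at scale $\alpha>0$ \citep{russo2013}.

\begin{corollary}[Convex Classes]\label{cor:eluder}
Let $\F\subseteq\R^\X$ be compact, convex and symmetric, and let $n=\max\{1,\dim_E(\F,\alpha)\}$. There is a scheme such that, whenever every $L_t$ is within uniform distance $D$ of $T\F$, we have $\max_I\Reg_I=\tO(\sqrt n(\sqrt T+D)+\alpha T)$ with probability at least $1-\delta$.
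\end{corollary}

\paragraph{Lower bounds.} Let $\Reg^*_T(D)$ be the minimax expected regret over $(1,D)$-regular sequences. The next theorem follows from known constructions and shows that the corollaries are tight. In part (ii), the diameter is that of $\Phi(\X)$ in $\Hk$.

\begin{theorem}\label{thm:lower}
Let $0\le D\le T$.
\begin{enumerate}[label=(\roman*),nosep]
\item On $[0,1]^d$, $\Reg_T^*(D)$ is $\tTheta(T^{(\nu+d)/(2\nu+d)}+D)$ for the Mat\'ern kernel and $\tTheta(\sqrt T+D)$ for the SE kernel.
\item For every kernel on a finite set with diameter $\Omega(1)$, we have $\Reg_T^*(\sqrt T)=\tTheta(\sqrt{d_TT})$.
\item For all $d,T\ge2$ there is a set of $2T$ unit vectors in $\R^d$ on which the linear kernel satisfies $\Reg^*_T(D)=\tTheta(\min\{T,\sqrt d\,D\})$ for all $D\ge\sqrt T$.
\end{enumerate}
\end{theorem}

The comparator depends on $L_T$ alone, so one might hope to drop the condition on the earlier sums. This is impossible.

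\begin{theorem}\label{thm:final}
Let $\X=[0,1]^d$, and let $\ke$ be the SE kernel or a Mat\'ern kernel with $\nu>2$. The minimax expected regret over sequences with values in $[-1,1]$ and $\norm{L_T}_\Hk\le T$ is $\tTheta(T^{(d+2)/(d+4)})$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:lower}.

\section{Regret Analysis}\label{sec:analysis}

The analysis of a stage rests on a dichotomy. An alarm means that a noticeable fraction of some $\mu_J$ has gained over $\pi$. The panel then contains such an action, and the master collects its gain. Without alarms, no action can be flagged often, and so no action can have gained much. We state four lemmas that make this precise and defer their proofs to Appendix~\ref{app:omitted}. Throughout, let $\Delta=\max_t\norm{L_t}_\A$, so that $\norm{L_I}_\A\le2\Delta$ for every interval $I$.

\subsection{Analysis of One Stage}

Each of Lemmas~\ref{lem:conc}--\ref{lem:master} holds for all stages simultaneously with probability at least $1-\delta/4$. None of them needs an assumption on $\Delta$ or on $\IR(\pi)$. We call the intersection of the three events the \emph{good event}.

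\begin{lemma}[Probe Accuracy]\label{lem:conc}
For every dyadic $J$, every $I=[u,t]\subseteq J$ and every $i\in[m]$,
\[
\Big|\widehat L^\test_I(0)-\sum_{v\in I}\inner{\pi_v}{\ell_v}\Big|\le\frac\eps4,\qquad
\big|\widehat L^\test_I(i)-L_I(y_{J,i})\big|\le\frac\eps4.
\]
Moreover, for every $x$ covered by $Y_{J,t}$, the vector $a$ in \eqref{eq:Ghat} satisfies
\[
\Big|\sum_ia_i\big(\widehat L^\meas_I(i)-L_I(y_{J,i})\big)\Big|\le\frac\eps2.
\]
\end{lemma}

For a dyadic $J$ and an action $x$, let $\tau_J(x)$ be the first $t\in J$ such that $G_{[u,t]}(x)<-2E-4\eps$ for some $[u,t]\subseteq J$. If there is no such $t$, let $\tau_J(x)$ be the last round of $J$. Define
\begin{align*}
U_J&=\big\{x:\ x\text{ is not covered by }\{y_{J,i}:\tau_J(y_{J,i})\ge\tau_J(x)\}\big\},\\
W_{J,t}&=\big\{x:\ G_I(x)>4\eps\text{ for some interval }I\subseteq J\cap[1,t]\big\}.
\end{align*}

\begin{lemma}[Panel Quality]\label{lem:panel}
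For every dyadic $J$, we have $\mu_J(U_J)\le1/(8\Lambda)$. For every $t\in J$ with $\mu_J(W_{J,t})\ge1/(8\Lambda)$, the panel of $J$ contains an element of $W_{J,t}$.
\end{lemma}

\begin{lemma}[Regret of the Master]\label{lem:master}
On every interval $I$, the loss $\sum_{t\in I}\inner{\pi^k_t}{\ell_t}$ exceeds the loss of any fixed slot by at most $\eps$. Here the loss of slot $0$ in round $t$ is $\inner{\pi_t}{\ell_t}$.
\end{lemma}

The fourth lemma is deterministic. A \emph{visit} of an action is the interval of rounds from joining a dyadic interval to leaving it. We cut the sequence of visits of an action after each of its resets and after each alarm, and we call the resulting groups its \emph{lives}.

\begin{lemma}[Few Visits]\label{lem:visits}
Every life consists of at most $\Lambda^2$ visits.
\end{lemma}

\begin{proposition}[Progress of a Stage]\label{prop:stage}
On the good event, every stage satisfies $\IR(\pi^k)\le\IR(\pi^{k-1})+\eps_k$. If in addition $\IR(\pi^{k-1})\le E_k$ and $\eps_k\ge2\Delta$, then $\IR(\pi^k)\le E_{k+1}$.
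\end{proposition}

\begin{proof}
The first claim is Lemma~\ref{lem:master} applied to slot $0$. For the second, assume that $\IR(\pi)\le E$ and $\eps\ge2\Delta$. Whenever $\widehat G_I(x)$ is defined, Lemma~\ref{lem:conc} gives
\begin{equation}\label{eq:acc}
|\widehat G_I(x)-G_I(x)|\le\tfrac34\eps+\norm{L_I}_\A\le2\eps .
\end{equation}
This is the only place where the smoothness of the losses is used. Fix an interval $I$ and an action $x$. We show that the regret of $\pi^k$ against $x$ on $I$ is at most $E-\eps$.

\medskip\noindent\emph{Case 1: at least two rounds of $I$ end with an alarm.} Then $I$ contains a whole epoch that ends with an alarm, say in round $t$. Let $J$ be an interval that raised this alarm. It started in that epoch, so $J\cap[1,t]\subseteq I$.

Consider a member $x'\notin U_J$ of $J$. By \eqref{eq:drop} and Lemma~\ref{lem:conc}, each index $i$ is alive during all rounds of $J$ up to and including $\tau_J(y_{J,i})$. Hence $Y_{J,v}$ covers $x'$ in every round $v\le\tau_J(x')$ of $J$. By \eqref{eq:acc} and the reset and pass rules, $x'$ leaves $J$ no later than the end of round $\tau_J(x')$. So $x'$ can be flagged only because an estimate exceeds $6\eps$. By \eqref{eq:acc}, the corresponding true gain then exceeds $4\eps$.

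The actions flagged in $J$ by round $t$ therefore lie in $U_J\cup W_{J,t}$. Their mass exceeds $1/(4\Lambda)$, so Lemma~\ref{lem:panel} gives $\mu_J(W_{J,t})\ge1/(8\Lambda)$. By the same lemma, some panel action $y_{J,i}$ has $G_{I'}(y_{J,i})>4\eps$ on an interval $I'\subseteq J\cap I$. Apply Lemma~\ref{lem:master} to the slot of this action on $I'$, and to slot $0$ on the two remaining parts of $I$. This gives
\[
\sum_{v\in I}\big(\inner{\pi^k_v}{\ell_v}-\ell_v(x)\big)\le G_I(x)-4\eps+3\eps\le E-\eps.
\]

\medskip\noindent\emph{Case 2: at most one round of $I$ ends with an alarm.} We claim that $G_I(x)\le27\Lambda^2\eps$, and we may assume that $G_I(x)>0$.

No visit of $x$ that is contained in $I$ ends with a reset. Otherwise \eqref{eq:acc} would give an interval $I'\subseteq I$ with $G_{I'}(x)<-2E$. The two remaining parts of $I$ contribute at most $E$ each, so $G_I(x)$ would be negative.

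Among the lives of $x$ that meet $I$, all but the first and the last are contained in $I$. Each of these must end with an alarm, so there is at most one. Thus at most three lives meet $I$, and by Lemma~\ref{lem:visits} at most $3\Lambda^2$ visits do.

Let $[u,v]$ be the intersection of $I$ with one visit. If $u<v$, then $x$ was not flagged at the end of round $v-1$, and \eqref{eq:acc} gives $G_{[u,v-1]}(x)\le8\eps$. A single round contributes at most $2\le\eps$. Hence $G_{[u,v]}(x)\le9\eps$, which proves the claim. By Lemma~\ref{lem:master} for slot $0$, the regret of $\pi^k$ against $x$ on $I$ is at most $(27\Lambda^2+1)\eps\le E-\eps$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
We work on the good event, and we first show that
\begin{equation}\label{eq:allk}
\IR(\pi^k)\le E_{k+1}+4M\Delta\qquad\text{for }0\le k\le K.
\end{equation}
As long as $\eps_k\ge2\Delta$, Proposition~\ref{prop:stage} and induction give $\IR(\pi^k)\le E_{k+1}$. If $k_0$ is the first stage with $\eps_{k_0}<2\Delta$, then for every $k\ge k_0$,
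\[
\IR(\pi^k)\le E_{k_0}+\sum_{j\ge k_0}\eps_j\le2M\eps_{k_0}<4M\Delta .
\]
This proves \eqref{eq:allk}. Stages that are too fine for the losses thus do little harm, which is why $\Delta$ need not be known.

Let $p_t$ be the conditional distribution of $x_t$ given the past and the current panels. Write $\rho_{k,J}$ for the rate of stage $k$ at the scale of $J$. Then
\begin{align}
\inner{p_t}{\ell_t}={}&\sum_k\Big(q_k\inner{\pi_t^k}{\ell_t}+(Q_k-q_k)\inner{\pi_t^{k-1}}{\ell_t}\Big)+\Big(1-\sum_kQ_k\Big)\inner{\pi_t^K}{\ell_t}\label{eq:mix}\\
&+\sum_k\sum_{J\ni t}2\rho_{k,J}\sum_{i\text{ alive}}\big(\ell_t(y^k_{J,i})-\inner{\pi^{k-1}_t}{\ell_t}\big).\label{eq:over}
\end{align}
Fix an interval $I$ and a comparator. The expression in \eqref{eq:mix} is a convex combination of policies, with coefficients that do not depend on $t$. By \eqref{eq:allk}, its regret on $I$ is at most $9\sum_kq_kE_k+E_{K+1}+4M\Delta$.

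To bound \eqref{eq:over}, fix $k$, $J$ and $i$. The rounds of $I$ during which $i$ is alive form an interval $[u,v]$, possibly empty. If $u<v$, then $i$ was not dropped at the end of round $v-1$. So Lemma~\ref{lem:conc} gives $-G_{[u,v]}(y^k_{J,i})\le2E_k+6\eps_k+2\le3E_k$. This quantity is also at most $2|J|$. Moreover,
\[
\rho_{k,J}\min\{3E_k,2|J|\}\le\frac{100\Lambda(3E_k+2\eps_k)|J|}{\eps_k^2}\le\frac{400\Lambda E_k|J|}{\eps_k^2}.
\]
The dyadic intervals have total length $(h+1)T$. Summing over $i$ and $J$, stage $k$ contributes at most $8q_kE_k$ to the sum of \eqref{eq:over} over $t\in I$.

Combining these bounds with \eqref{eq:rates} and $E_{K+1}<M\eps_{\min}$, we obtain for all $I$ and $x$
\[
\sum_{t\in I}\big(\inner{p_t}{\ell_t}-\ell_t(x)\big)\le3M\eps_{\min}+4M\Delta .
\]
By Azuma's inequality and a union bound, with probability at least $1-\delta/4$ we have $\sum_{t\in I}(\ell_t(x_t)-\inner{p_t}{\ell_t})\le\sqrt{2T\Lambda}$ for all $I$. The theorem follows, since $M=30\Lambda^2$ and $\eps_{\min}=O(\Lambda^3\sqrt{nT})$.
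\end{proof}

\section{Conclusion}

We showed that the optimal kernel bandit rate requires neither random noise nor smooth individual losses. It suffices that the cumulative losses stay close to an RKHS ball, and the regret grows linearly with their distance from it. We determined the minimax regret in this model for the Mat\'ern and SE kernels, up to logarithmic factors, and showed that a condition on the final sum alone is not enough.

Our proof uses obliviousness to keep each panel independent of future gains. We do not know whether the same bound holds against adaptive adversaries. The correct power of $\log|\X|$ is also open, and it matters when the action set is exponentially large.

\appendix

\section{Omitted Details from Section~\ref{sec:analysis}}\label{app:omitted}

\subsection{Useful Facts}

\paragraph{Independence.} The losses are fixed in advance, and a stage receives feedback only from its own jobs. Hence the whole trajectory of $\pi^{k-1}$ is determined by the sequence of selected jobs and the randomness of stages $1,\dots,k-1$. The same is true of all gains $G_I(x)$ in stage $k$. Let $\mathcal G$ be the $\sigma$-field that these variables generate. The randomness of stage $k$ is independent of $\mathcal G$.

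\paragraph{Concentration.} We use the following form of the inequality of \citet{freedman1975}. Suppose that martingale differences are bounded in absolute value by $b$, and that their conditional variances sum to at most $V$. Then their sum is at most $\sqrt{2V\Lambda}+2b\Lambda/3$ in absolute value, except with probability $2e^{-\Lambda}$.

\paragraph{Union bounds.} Lemmas~\ref{lem:conc}--\ref{lem:master} are vacuous if $K=0$. If $K\ge1$, then $\eps_1\ge\eps_{\min}$ gives $T\ge225M^3\Lambda S$. In that case $K$, $m+1$ and $S+1$ are all at most $T$. There are fewer than $2T$ dyadic intervals and at most $T^2$ intervals. The failure probabilities in each of the next three proofs therefore sum, over all stages, to at most $20NT^5e^{-\Lambda}\le\delta/4$.

\subsection{Proof of Lemma~\ref{lem:conc} (Probe Accuracy)}

\begin{proof}
Fix $J$ of scale $j$, and write $\rho=\rho_j$ and $y_i=y_{J,i}$. We have $(m+1)\rho\le1$ and
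\begin{equation}\label{eq:rho}
\Lambda|J|/\rho\le\eps^2/100,\qquad\Lambda/\rho\le\eps/100.
\end{equation}
For each $i\ge0$, the error of $\widehat L^\test_I(i)$ is a sum of martingale differences with $b=2/\rho$ and $V=|J|/\rho$. By \eqref{eq:rho}, it is at most $(\sqrt2/10+4/300)\eps\le\eps/4$, except with probability $2e^{-\Lambda}$.

The last claim needs more care, because $a$ is chosen after the measurements are taken. Let $H\subseteq J$ be the set of rounds with job $(\meas,j)$, and put
\[
\overline L_I(i)=\frac1{(m+1)\rho}\sum_{v\in I\cap H}\ell_v(y_i).
\]
The preceding calculation, with $(m+1)\rho$ in place of $\rho$, gives $|\overline L_I(i)-L_I(y_i)|\le\eps/(4\sqrt m)$, except with probability $2e^{-\Lambda}$. When this holds for all $i$, every vector $a$ with $\norm a_2\le1$ satisfies
\begin{equation}\label{eq:bar}
\Big|\sum_ia_i\big(\overline L_I(i)-L_I(y_i)\big)\Big|\le\eps/4 .
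\end{equation}
Freedman's inequality also gives $|H|\le2(m+1)\rho|J|+2\Lambda$, except with probability $2e^{-\Lambda}$.

Now fix $x$ and $I=[u,t]$. Condition on $\mathcal G$, on the history of the stage before $J$, on the panel of $J$, and on the random choices made in the rounds of $J$ with job $(\test,j)$. This determines $H$. It also determines the alive indices in every round, because \eqref{eq:drop} uses only test rounds. Hence it determines $a$. The indices $(i_v)_{v\in H}$ remain independent and uniform. With $a_0=0$,
\[
\sum_ia_i\widehat L^\meas_I(i)=\frac1\rho\sum_{v\in I\cap H}a_{i_v}\ell_v(y_{i_v}),
\]
where the terms with $i_v=0$ are zero. This sum has conditional mean $\sum_ia_i\overline L_I(i)$. Each term is at most $1/\rho$ in absolute value and has variance at most $1/((m+1)\rho^2)$.

Under the bound on $|H|$, we may thus take $b=2/\rho$ and $V=2|J|/\rho+2\Lambda/\rho^2$. Except with probability $2e^{-\Lambda}$, the deviation from the mean is at most
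\[
2\sqrt{\Lambda|J|/\rho}+10\Lambda/(3\rho)\le\eps/4.
\]
Adding \eqref{eq:bar} and taking a union bound completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:panel} (Panel Quality)}

\begin{proof}
Condition on $\mathcal G$ and on the history of the stage before $J$. Then $\mu=\mu_J$, $\tau=\tau_J$ and the sets $W_{J,t}$ are fixed, and the panel is an i.i.d.\ sample from $\mu$. A set of mass at least $1/(8\Lambda)$ is missed with probability at most $e^{-m/(8\Lambda)}\le e^{-\Lambda}$. This proves the second claim.

For the first, let $m_0=22n\Lambda$, and let $y_0,\dots,y_{m_0}$ be i.i.d.\ from $\mu$. Call an index $i$ exceptional if $y_i$ is not covered by $\{y_l:l\ne i,\ \tau(y_l)\ge\tau(y_i)\}$. List the exceptional indices in nonincreasing order of $\tau(y_i)$. In the resulting sequence of actions, no term is covered by its predecessors. So there are at most $n$ exceptional indices. By exchangeability, index $0$ is exceptional with probability at most $n/m_0$.

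Thus a panel of size $m_0$ would give $\E\mu(U_J)\le n/m_0$. By Markov's inequality, it would give $\mu(U_J)>1/(8\Lambda)$ with probability at most $8/22<1/e$. The actual panel consists of $\Lambda$ independent panels of size $m_0$, and adding points can only shrink $U_J$. The failure probability is therefore at most $e^{-\Lambda}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:master} (Regret of the Master)}

\begin{proof}
We adapt the implicit-exploration analysis of \citet{neu2015} to feedback at rate $q$. Let $z_t(s)\in[0,1]$ be the loss of slot $s$ after the rescaling $\ell\mapsto(1+\ell)/2$. It is determined before the job of round $t$ is selected. Write $\E_t$ for the corresponding conditional expectation.

We have $P_t(s)\ge1/(ST)$ for all $t$ and $s$, and $\log(ST)-T\log(1-1/T)\le\Lambda$. Telescope $\log P_t(s)$ over $I$ and use $e^{-w}\le1-w+w^2/2$ for $w\ge0$. Since $P_t(s')\widehat z_t(s')\le1/q$, this gives
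\begin{equation}\label{eq:share}
\sum_{t\in I}\inner{P_t}{\widehat z_t}\le\sum_{t\in I}\widehat z_t(s)+\frac\Lambda\eta+\frac\eta{2q}\sum_{t\in I}\sum_{s'}\widehat z_t(s').
\end{equation}

If slot $s$ is played and the rescaled feedback is $\zeta\in[0,1]$, put $w=\eta\zeta/(qP_t(s))$. Then $\eta\widehat z_t(s)\le w/(1+w)\le\log(1+w)$. Hence $\E_te^{\eta\widehat z_t(s)}\le1+\eta z_t(s)\le e^{\eta z_t(s)}$. By Markov's inequality, for each $I$ and $s$,
\begin{equation}\label{eq:ix}
\sum_{t\in I}\widehat z_t(s)\le\sum_{t\in I}z_t(s)+\Lambda/\eta
\end{equation}
except with probability $e^{-\Lambda}$.

The nonnegative variable $Z_t=\inner{P_t}{\widehat z_t}$ satisfies $\E_tZ_t\ge\inner{P_t}{z_t}-\eta S/q$ and $\E_tZ_t^2\le1/q$. So $\E_te^{-\eta Z_t}\le\exp(-\eta\E_tZ_t+\eta^2/(2q))$. For each $I$, except with probability $e^{-\Lambda}$,
\begin{equation}\label{eq:low}
\sum_{t\in I}\inner{P_t}{z_t}\le\sum_{t\in I}Z_t+\frac{\eta ST}q+\frac{\eta T}{2q}+\frac\Lambda\eta .
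\end{equation}
Combining \eqref{eq:share}--\eqref{eq:low} and substituting $\eta$ and $q$ yields
\[
\sum_{t\in I}\big(\inner{P_t}{z_t}-z_t(s)\big)\le\frac{3\Lambda}\eta+\frac{2\eta ST}q+\frac{S\Lambda}{2q}
=\frac\eps4+\frac{24\eps}{100}+\frac{\eps^2}{200T}\le\frac\eps2 .
\]
Undoing the rescaling doubles this bound.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:visits} (Few Visits)}

\begin{proof}
Fix an epoch. Cut the visits of each action in this epoch after every flag and every reset, and call the resulting groups \emph{chains}. The weight of an action is constant along a chain.

All visits of a chain except the last end with a pass. Suppose that the longest dyadic interval starting at $s>1$ has length $2^j$. Then $s-1$ is an odd multiple of $2^j$, so after a pass the action joins a strictly longer interval. A chain therefore has at most $h+1\le\Lambda$ visits.

Let $Z$ be the sum of the weights of all chains in the epoch. For a dyadic $J$ that starts in the epoch, let $w_J$ be the total weight of the actions that join it. Then $\sum_Jw_J\le\Lambda Z$.

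Chains that begin with the epoch or after a reset have weight $1$, and there are at most $NT$ of them. Every other chain begins after a flag raised before the last round of the epoch. No alarm had occurred by then, so the weight flagged in each $J$ was at most $w_J/(4\Lambda)$. A flag doubles the weight, and hence
\[
Z\le NT+\frac2{4\Lambda}\sum_Jw_J\le NT+\frac Z2 .
\]
So no chain has weight above $2NT$. The chains of a life have weights $1,2,4,\dots$, and thus a life has at most $1+\log_2(2NT)\le\Lambda$ chains.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:kernel}--\ref{cor:eluder}}\label{app:cor}

All our schemes come from the following construction.

\begin{lemma}\label{lem:scheme}
Let $\F\subseteq\R^\X$ be compact, convex and symmetric. Let $\alpha>0$, and let $n\ge1$ be an integer. Suppose that there are no $x_1,\dots,x_{n+1}\in\X$ and $f_1,\dots,f_{n+1}\in\F$ with
\begin{equation}\label{eq:indep}
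f_i(x_i)>\alpha+s_i\quad\text{for all $i$},\qquad\text{where }s_i=\Big(\sum_{l<i}f_i(x_l)^2\Big)^{1/2}.
\end{equation}
Then there is a scheme of dimension at most $n$ such that $\norm g_\A\le2\sqrt n\,\norm{g-cf}_\infty+c\alpha$ for all $g\in\R^\X$, $f\in\F$ and $c\ge0$.
\end{lemma}

\begin{proof}
Let $\A_x$ consist of the vectors $a$ with $\norm a_2\le1$, $\norm a_1\le\sqrt n$ and $\max_{f\in\F}|f(x)-\inner af|\le\alpha$. The bound on the residual follows from the triangle inequality and $1+\sqrt n\le2\sqrt n$.

Suppose that no term of $x_1,\dots,x_{n+1}$ is covered by its predecessors. The terms are distinct, because the indicator vector of $x$ belongs to $\A_x$. For vectors supported on $\{x_1,\dots,x_{i-1}\}$, the $\ell_1$ constraint follows from the $\ell_2$ constraint. Minimizing over such vectors, and using the symmetry of $\F$ and the minimax theorem, we get
\[
\alpha<\min_{\norm a_2\le1}\max_{f\in\F}\big(f(x_i)-\inner af\big)=\max_{f\in\F}\Big(f(x_i)-\Big(\sum_{l<i}f(x_l)^2\Big)^{1/2}\Big).
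\]
This gives \eqref{eq:indep}, a contradiction.
\end{proof}

\begin{lemma}\label{lem:kernelscheme}
Let $\lambda\in(0,1]$ and $n=\lceil2(1+\log(1+1/\lambda))\max\{1,d_*(\lambda)\}\rceil$. There is a scheme of dimension at most $n$ such that
\[
\norm g_\A\le2\sqrt n\,\big(\norm{g-f}_\infty+\sqrt\lambda\,\norm f_\Hk\big)\qquad\text{for all $g\in\R^\X$ and $f\in\Hk$.}
\]
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:scheme} to the unit ball of $\Hk$, with $\alpha^2=\lambda(n+1)\le4\lambda n$. Suppose that \eqref{eq:indep} holds, and put $V_i=\alpha^2I+\sum_{l<i}\Phi(x_l)\Phi(x_l)^\top$. Then $\norm{f_i}_{V_i}\le\alpha+s_i<f_i(x_i)$, so Cauchy--Schwarz gives $\norm{\Phi(x_i)}_{V_i^{-1}}>1$. Let $\mu$ be the empirical distribution of $x_1,\dots,x_{n+1}$. The matrix determinant lemma yields
\[
\log\det\big(I+\Sigma(\mu)/\lambda\big)=\sum_{i}\log\big(1+\norm{\Phi(x_i)}^2_{V_i^{-1}}\big)>(n+1)\log2 .
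\]
On the other hand, $\log(1+w)\le\frac w{1+w}(1+\log(1+w))$ for $w\ge0$, and the eigenvalues of $\Sigma(\mu)$ are at most $1$. The left side is therefore at most $(1+\log(1+1/\lambda))d_*(\lambda)\le n/2$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kernel}]
Use Lemma~\ref{lem:kernelscheme} with $\lambda=1/T$. Then $n=O(d_T\log T)$, and a $(B,D)$-regular sequence has $\norm{L_t}_\A\le2\sqrt n(D+B\sqrt T)$ for all $t$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:matern}]
Let $\norm\cdot$ be the Mat\'ern RKHS norm or the H\"older norm of order $\nu$. We use the following standard fact. On every subcube of side $b$, a function $f$ is within $C\norm fb^\nu$ of a polynomial of degree at most $\nu$.

For the H\"older norm this is Taylor's theorem. In the Mat\'ern case, $f$ has an extension to $\R^d$ with $\int|\hat f(\omega)|^2(1+|\omega|^2)^{\nu+d/2}d\omega\le C\norm f^2$. By Cauchy--Schwarz, the part of $f$ with frequencies $|\omega|>1/b$ is uniformly at most $C\norm fb^\nu$. Likewise, the derivatives of order $r=\lfloor\nu\rfloor+1$ of the remaining part are at most $C\norm fb^{\nu-r}$. Taylor's theorem then gives the fact.

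Applying the fact with $\nu'=\min\{\nu,1/2\}$ shows that $f$ is H\"older continuous of order $\nu'$. Restricting play to a grid of spacing $T^{-1/\nu'}$ therefore costs at most $2D+O(B)$, and it gives $\log N=O(\log T)$.

Divide the cube into cells of side $b=1/\lceil T^{1/(2\nu+d)}\rceil$. On each cell, consider the kernel whose features are the monomials of degree at most $\nu$ in the rescaled coordinates of the cell, normalized so that the kernel is at most $1$. Its effective dimension is $O(1)$. The RKHS norm of a polynomial of degree at most $\nu$ is at most a constant times its supremum on the cell.

Apply Lemma~\ref{lem:kernelscheme} with $\lambda=T^{-2}$ to the grid points of each cell, and take the union of the resulting schemes. The dimension of the union is at most the sum of the dimensions, so we may take $n=O(b^{-d}\log T)$. On each cell, $L_t$ is within $D'=D+CBTb^\nu$ of a polynomial whose supremum is at most $T+D'$. Hence $\norm{L_t}_\A=O(\sqrt{\log T}\,(D'+1))$. Theorem~\ref{thm:main} gives regret $\tO(\sqrt{Tb^{-d}}+BTb^\nu+D)$, which is the first bound.

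For the SE kernel, functions in the RKHS are Lipschitz with constant $O(\norm f_\Hk)$, so a grid of spacing $1/T$ suffices. Since $\gamma_T=O(\log^{d+1}T)$ \citep{srinivas2010}, the second bound follows from Corollary~\ref{cor:kernel}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eluder}]
Suppose that \eqref{eq:indep} holds, and let $g_i=\alpha f_i/(\alpha+s_i)\in\F$. Then $g_i(x_i)>\alpha$ and $\sum_{l<i}g_i(x_l)^2\le\alpha^2$. So the pair $(g_i,0)$ shows that $x_i$ is $\alpha$-independent of its predecessors in the sense of \citet{russo2013}. This contradicts $\dim_E(\F,\alpha)\le n$. Lemma~\ref{lem:scheme} therefore gives a scheme with $\norm{L_t}_\A\le2\sqrt nD+\alpha T$, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Proofs of the Negative Results}\label{app:lower}

In the first two proofs, $\xi_1,\xi_2,\dots$ are independent $N(0,\sigma^2)$ variables with $\sigma^2=1/(32\log T)$. They are added to the losses as constant functions, so they affect the feedback but not the regret of a given sequence of actions. With probability $1-O(T^{-3})$, we have $|\xi_t|\le1/2$ and $|\xi_1+\dots+\xi_t|\le\sqrt T$ for all $t\le T$. Conditioning on this event changes the expected regret by $O(T^{-2})$.

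\subsection{Proof of Theorem~\ref{thm:lower} (Tightness)}

\begin{proof}
The upper bounds are Corollaries~\ref{cor:kernel} and~\ref{cor:matern}, together with $\Reg_T\le2T$.

For the lower bounds in (i) and (iii), choose $z$ uniformly among $2T$ distinct actions, and let $\ell_t(x)=-s\one\{x=z\}$ with $s\in[0,1]$. The learner sees only zeros until it plays $z$. So it never plays $z$ with probability at least $1/2$, and its expected regret is at least $sT/2$.

(i) With $s=D/T$ this sequence is $(1,D)$-regular, so $\Reg^*_T(D)\ge D/2$. Theorem~5.1 of \citet{iwazaki2026} gives the lower bounds $\tOmega(T^{(\nu+d)/(2\nu+d)})$ and $\tOmega(\sqrt T)$ for the two kernels. Its instances are oblivious and have all losses in the unit ball of $\Hk$, so they are $(1,0)$-regular.

(ii) Corollary~1 of \citet{ma2026} concerns a fixed function $f$ observed with Gaussian noise. With norm bound $\sigma$ and noise variance $\sigma^2$, it gives minimax regret $\Omega(\sigma\sqrt{T\gamma_T/\log T})$ for kernels of diameter $\Omega(1)$. For such kernels $d_*(1/T)=\Omega(1)$, and hence $d_T=O(\gamma_T)$. On the event above, the sequence $\ell_t=f+\xi_t$ takes values in $[-1,1]$ and is $(1,\sqrt T)$-regular.

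(iii) We follow \citet{lattimore2020}. Let $\kappa=\sqrt{8\log(2T)/d}$. Two independent uniform unit vectors have inner product above $\kappa$ in absolute value with probability at most $2e^{-d\kappa^2/2}$. So there are $2T$ distinct unit vectors whose pairwise inner products lie in $[-\kappa,\kappa]$. Take $s=\min\{1,D/(\kappa T)\}$. Then $L_t$ is within $D$ of $F_t(x)=-ts\inner zx$, which has norm at most $T$. The expected regret is at least $\frac12\min\{T,D/\kappa\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:final} (Smoothness of the Final Sum)}

\begin{proof}
For these kernels, the second derivatives of $L_T$ are $O(T)$. Take a grid of spacing $b$ that includes the boundary of the cube. A minimizer of $L_T$ lies in the relative interior of some face, possibly the whole cube, and the gradient along that face vanishes there. The nearest grid point in that face is therefore within $O(Tb^2)$ of optimal. Exp3 \citep{auer2002} on the grid has regret $\tO(\sqrt{Tb^{-d}}+Tb^2)$. Choosing $b$ of order $T^{-1/(d+4)}$ gives the upper bound.

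For the lower bound, we may assume that $T$ is large and even. Let $g_z=1-\ke(\cdot,z)$, which takes values in $[0,1]$. For both kernels, $g_z(x)\ge c\norm{x-z}_2^2$ on the cube. Hence, for small $\theta>0$, there are $r=\Omega(\theta^{-d/2})$ points $z$ for which the sets $\{g_z<\theta\}$ are disjoint. For one such $z$ and $t\le T/2$, put
\[
\ell_t=\tfrac14\min\{g_z-\theta,0\}+\xi_t,\qquad \ell_{t+T/2}=\tfrac14\big(\max\{g_z,\theta\}-1\big)-\xi_t .
\]
Then $L_T=-\frac T8\ke(\cdot,z)$, which has norm $T/8$. The action $z$ minimizes every $\ell_t$. In the first half, each play outside $\{g_z<\theta\}$ costs $\theta/4$.

Let $N_z$ be the number of plays in $\{g_z<\theta\}$ during the first half. When the feedback is pure noise, some $z$ has $\E N_z\le T/(2r)$, and hence $\Pr(N_z\ge T/4)\le2/r$. The Kullback--Leibler divergence from this law of the first half to its law under $z$ is at most $\theta^2T/(64\sigma^2r)$. Take $\theta=c'(\sigma^2/T)^{2/(d+4)}$ with a small constant $c'$. By Pinsker's inequality, $N_z<T/4$ with probability at least $1/2$ under $z$. The expected regret is then at least $\theta T/32=\tOmega(T^{(d+2)/(d+4)})$.
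\end{proof}

\subsection{Proof of Proposition~\ref{prop:exp2} (Failure of Exponential Weights)}\label{app:exp2}

\begin{proof}
In this proof, $\eta$, $\gamma$, $\lambda$ and $q_t$ refer to the algorithm of \citet{zhang2026}. It samples $x_t$ from a distribution $p_t$ that mixes $q_t$ with a fixed design at rate $\gamma$. With $V_t=\Sigma(p_t)+\lambda I$, it updates
\[
q_{t+1}(x)\propto q_t(x)\exp\Big(-\eta\,\ell_t(x_t)\Phi(x)^\top V_t^{-1}\Phi(x_t)+\eta B\sqrt\lambda\,\norm{\Phi(x)}_{V_t^{-1}}\Big).
\]
Write $q_t(x)\propto\exp(-z_tx+v_tx^2)$, with $z_1=v_1=0$. We use losses of the form $\ell_t(x)=\alpha x+\beta x^2$. Under the distribution proportional to $e^{-zx}$, the least-squares slope of $x^2$ on $(1,x)$ is $-b(z)$, where
\[
b(z)=\frac{\sinh z}{\cosh z+2}.
\]
While $(z_t,v_t)$ stays in a fixed compact set, $V_t^{-1}$ is bounded. The first term in the exponent is affine in $x$, and the second is $O(1/T)$. Therefore
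\begin{gather}
|v_{t+1}-v_t|=O(1/T),\qquad|z_{t+1}-z_t|=O(\eta),\notag\\
\E_t[z_{t+1}-z_t]=\eta\big(\alpha-\beta b(z_t)+O(|v_t|+T^{-1/2})\big).\label{eq:drift}
\end{gather}

\emph{The cycle.} Consider the equation $\dot z=\alpha-\beta b(z)$. For a constant $A$, let $z_A$ be the value at time $A$ of the solution of $\dot z=b(z)$ started at $1$. Since $b$ increases to $1$, we have $z_A/A\to1$ as $A\to\infty$. A cycle has four phases:
\[
(\alpha,\beta)=(1,0),\ (0,-1),\ (-1,0),\ (0,1),\qquad\text{of durations }1,\ A,\ z_A,\ A.
\]
The solution started at $0$ moves to $1$, then to $z_A$, then back to $0$, where it stays. Since $b'(0)=1/3$, the return map has derivative $e^{-A/3}b(z_A)/b(1)$ at $0$.

Along this orbit, the regret against $x=1$ accrues at rate $\alpha(\E x-1)+\beta(\E x^2-1)$. In the four phases this rate is at least $-2$, $0$, $1$ and $-1/3$, respectively. Fix $A$ so large that the derivative of the return map is at most $1/4$ and $z_A-2-A/3\ge1$.

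\emph{The loss sequence.} Play a phase of duration $s$ for $\lceil s/\eta\rceil$ rounds. Repeat the cycle as often as it fits into the first $\zeta T$ rounds, for a small constant $\zeta>0$, and use zero losses afterwards. The coefficient of $x^2$ in $L_t$ never exceeds $\lceil A/\eta\rceil=O(\sqrt T)$ in absolute value. The function $x\mapsto x$ has norm $\sqrt2$. So the sequence is $(\sqrt2,O(\sqrt T))$-regular.

\emph{Tracking.} Stop the process if it leaves $[-1,z_A+1]\times[-1,1]$. Until then, $|v_t|=O(\zeta)$ during the cycles. By Azuma's inequality, with probability at least $1-1/T$, the martingale part of $z_t$ changes by $O(\sqrt{\eta\log T})$ within every cycle. On this event, \eqref{eq:drift} and Gr\"onwall's inequality show that each cycle stays within $O(\zeta)+o(1)$ of the solution of the equation with the same starting point.

The return map contracts by a factor $1/2$ near $0$. By induction, for small $\zeta$ and large $T$, the process stays within $O(\zeta)+o(1)$ of the periodic orbit and is not stopped. Each cycle then adds at least $1/(2\eta)$ to the sum of the conditional expected regrets against $x=1$. There are $\Omega(\zeta\eta T)$ cycles, and the complementary event contributes at least $-2$ in expectation. Hence $\E\Reg_T=\Omega(T)$.
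\end{proof}

\end{document}
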